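# How Far and How Fast Muon Converges in Matrix Sensing: A River-Valley Analysis without Trajectory Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon often makes rapid early progress and then stalls. Shen et al. (2026) explain this with a mixed-spectrum matrix sensing (MSMS) model. Their main theorem assumes that the trajectory enters a thin tube and stays there, and it counts only the iterations after entry. We remove all assumptions on the trajectory.

On their invariant manifold, for every sensing covariance, initial point and momentum coefficient, Muon with a small step size $\eta$ reaches and keeps error $O(\eta)$ within $O(1/\eta)$ iterations. Gradient descent needs $\Theta(1/\eta^2)$ iterations. Without momentum, we show that any signal–nuisance coupling makes geometric step-size decay fail from almost every initial point on the manifold, for every decay factor in $[2/3,1)$. An explicit schedule with two geometric scales converges linearly for every coupling. Off the manifold, for general over-parameterized matrix sensing started below the lowest saddle, Muon reaches error $O(\eta^{4/5})$ within $O(1/\eta)$ iterations. The exponent $4/5$ is optimal.

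## 1 Introduction

Muon [1] moves along the polar factor of a momentum matrix, so the length of its step does not depend on the size of the gradient. This helps on flat parts of a loss surface and hurts near a minimizer. To choose a learning rate (LR), or to decide whether to change optimizers, one needs to know where progress stops and whether a schedule can restart it.

Shen et al. [2] study this question in the MSMS model, which has an invariant manifold with one signal coordinate and two nuisance coordinates. Their Theorem 4.2 assumes that the signal coordinate stays in a compact positive interval. It also assumes that the force on the nuisance coordinates is $O(\eta)$ from some time $N$ onward. The signal error then reaches $O(\eta)$ after a further $O(1/\eta)$ Muon steps, or a further $O(\eta^{-1}\log(1/\eta))$ gradient descent (GD) steps. Under a second tube assumption, GD keeps refining while Muon overshoots.

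That theorem does not bound $N$, so it gives no total running time. It also leaves out momentum, LR schedules and points off the manifold. We address all four points by splitting the loss differently. Near the solution, the signal direction has curvature of order one and the nuisance directions are quartically flat. We therefore eliminate the signal force first and let the nuisance coordinates parameterize the river. The table lists our results, with error measured by $\|XX^\top-M^\star\|$.

| Setting | Method | Result |
|---|---|---|
| MSMS manifold | Muon, constant LR, any momentum | Error $O(\eta)$ after $O(1/\eta)$ steps, both sharp (Theorem 4.1) |
| MSMS manifold | GD, constant LR | Error $\Theta(1/(1+\eta t))$ at step $t$ (Theorem 4.1) |
| MSMS manifold, coupled | Simplified Muon, geometric LR | Fails from almost every point (Theorem 4.2) |
| MSMS manifold | Simplified Muon, two-scale LR | Error $\varepsilon$ in $O(\log(1/\varepsilon))$ steps (Theorem 4.2) |
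| General sensing, below the lowest saddle | Muon, constant LR, any momentum | Error $O(\eta^{4/5})$ after $O(1/\eta)$ steps, exponent sharp (Theorems 5.1, 5.3) |

These results change the comparison between the two optimizers. The gap in running time, which is logarithmic in the bounds of [2], is in fact of order $1/\eta$. Moreover, on the manifold, a suitably scheduled Muon refines exponentially faster than constant-step GD.

## 2 Related Work

**Muon on factorized problems.** The MSMS model, its invariant manifold and the Lyapunov function we use for GD come from [2], which builds on Braun et al. [3]. The appendix of [2] gives a sufficient condition for Muon to enter the tube within $O(\eta^{-2})$ steps. It requires weak coupling and nuisance coordinates that stay bounded away from zero.

The closest unconditional result is due to Ma et al. [4]. They prove linear convergence of momentum-free Muon with geometric LR decay for isotropic matrix factorization, from a scaled orthogonal initialization. Their analysis reduces to independent scalar recursions. Kang et al. [5] and Rhee et al. [6] study spectral growth and alignment in the same isotropic setting. Our coordinates are coupled, and this changes which schedules work.

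**Step sizes and non-convergence.** The basic descent inequality for Muon is standard [7]. Its constant-step error floor on strongly convex quadratics is studied in [8, 9], and Yang et al. [10] obtain linear rates under convexity and sharpness. Neither setting has quartically flat directions. Karimireddy et al. [11] and Parshakova et al. [12] trap sign methods on nonsmooth convex functions through a conserved combination of coordinates. Our proof that geometric decay fails uses a one-sided version of that idea on a smooth loss.

**River-valley geometry.** Wen et al. [13] use this geometry to explain LR schedules. The slowdown of GD under over-parameterization is known [14]. We prove the version needed for MSMS in order to make the comparison two-sided. Davis, Drusvyatskiy and Jiang [15] identify a ravine along which such losses grow quartically. They obtain local, nearly linear convergence by alternating short gradient steps with long Polyak steps. We borrow the ravine picture and the alternation of step lengths from them. Our schedule is fixed in advance and relies on a cancellation specific to sign updates.

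## 3 Preliminaries

**Muon optimizer.** For an objective $\mathcal L$ and a momentum coefficient $\xi\in[0,1)$, Muon is the iteration

$$
B_t=\xi B_{t-1}+\nabla\mathcal L(X_t),\qquad X_{t+1}=X_t-\eta_tQ_t,\qquad Q_t=\mathtt{msign}(B_t),\qquad B_{-1}=0 .
$$

As in [2], $\mathtt{msign}(B)$ is any nearest matrix to $B$ with orthonormal rows or columns. Every such $Q$ satisfies

$$
\|Q\|_{\rm op}=1,\quad \langle B,Q\rangle=\|B\|_*,\quad B^\top Q=(B^\top B)^{1/2},\quad BQ^\top=(BB^\top)^{1/2}. \tag{1}
$$

The case $\xi=0$ is called *simplified Muon*.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\odot$ for the entrywise product, and $[v]_i$ for a coordinate. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may change from line to line. They depend on the fixed data of each statement, but never on time or on the small parameters $\eta$ and $\kappa$. We use the standard fact that a real polynomial has finitely many critical values.

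## 4 Mixed-spectrum Matrix Sensing without Tube Assumptions

### 4.1 Problem Setting

**The model.** Let $[U_0\ \cdots\ U_d]$ be an orthogonal $n\times n$ matrix, where $U_i$ has $r_i\ge1$ columns, and put $P_i=U_iU_i^\top$. The target is $P_0$. A sensing matrix is a GOE matrix plus an independent term $\sum_i\pi_iP_i$, with $\pi\sim\mathcal N(0,\Sigma)$. The population loss is $\mathcal L(X)=\mathcal F(XX^\top)$ on $\mathbb R^{n\times n}$, where

$$
\mathcal F(M)=\frac1n\|M-P_0\|^2+\frac12\sum_{i,j=0}^d\Sigma_{ij}\langle P_i,M-P_0\rangle\langle P_j,M-P_0\rangle .
$$

The model of [2] has $d=2$ and equal ranks. We allow any $d\ge1$, any ranks and any $\Sigma\succeq0$.

**Reduced dynamics.** The invariant manifold consists of the matrices $X=[\,aU_0\ \ [b]_1U_1\ \cdots\ [b]_dU_d\,]$. Write $x=(a,b)\in\mathbb R\times\mathbb R^d$ and

$$
e=(\theta,\omega)=(a^2-1,\ b\odot b),\qquad\text{so that}\qquad \|XX^\top-P_0\|_{\rm op}=\|e\|_\infty .
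$$

With $\Delta=\mathtt{Diag}(r_0,\dots,r_d)$, the loss on the manifold is

$$
f(x)=\tfrac12e^\top\hat Ke,\qquad \hat K=\tfrac2n\Delta+\Delta\Sigma\Delta=\begin{bmatrix}\hat a&\hat c^\top\\ \hat c&\hat D\end{bmatrix}\succ0 .
$$

Let $g=(\phi,\psi)=\hat Ke$ be the vector of forces. Then $\nabla\mathcal F=\sum_i([g]_i/r_i)P_i$ and $\nabla f=2x\odot g$. The two matrix iterations reduce exactly to

$$
\begin{aligned}
\text{Muon:}&\quad m_t=\xi m_{t-1}+\nabla f(x_t),\qquad x_{t+1}=x_t-\eta_t\,\mathtt{sign}(m_t),\\
\text{GD:}&\quad x_{t+1}=x_t-\eta\,\Delta^{-1}\nabla f(x_t).
\end{aligned}
$$

Ties are broken blockwise, with $\mathtt{sign}(0)\in\{\pm1\}$ chosen arbitrarily. Theorem 4.2 of [2] concerns Euler schemes for $(\theta,\omega)$. After rescaling the GD step, these agree with the iterations above up to $O(\eta^2)$ per step.

**The late-stage river.** Put $S=\hat D-\hat c\hat c^\top/\hat a\succ0$. Completing the square in $\theta$ gives

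$$
f=\frac{\phi^2}{2\hat a}+V(b),\qquad V(b)=\tfrac12\omega^\top S\omega,\qquad \psi=S\omega+\frac{\phi}{\hat a}\,\hat c . \tag{2}
$$

Our river is $\{\phi=0\}$, whereas the river in [2] is $\{\psi=0\}$. The river energy $V$ is a positive quartic form, so Euler's identity yields

$$
V\asymp\|b\|^4,\qquad \nabla V=2b\odot S\omega,\qquad \|\nabla V\|\ge cV^{3/4}. \tag{3}
$$

### 4.2 Dynamics with a Constant Step Size

**Theorem 4.1 (Total running times).** Let $\Sigma\succeq0$ be arbitrary.

**(i) Muon reaches its floor in $O(1/\eta)$ steps.** Fix $\xi\in[0,1)$ and $R>0$. There are $C,\bar\eta>0$ such that, for every $\eta\le\bar\eta$ and every $\|x_0\|\le R$,

$$
\|e_t\|\le C\eta\qquad\text{for all }t\ge C/\eta .
$$

Moreover, $\max\{|\theta_t|,|\theta_{t+1}|\}\ge\eta/2$ for all $t$.

**(ii) GD needs $\Theta(1/\eta^2)$ steps to reach the same error.** Fix $x_0$ with $a_0\ne0$ and $b_0\ne0$. There are $c,C,\bar\eta>0$ such that, for every $\eta\le\bar\eta$ and all $t\ge0$,

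$$
\frac{c}{1+\eta t}\le\|e_t\|\le\frac{C}{1+\eta t}.
$$

Moreover, $\|\psi_t\|\ge c/(\eta t)$ for all $t\ge C/\eta$.

The proof is in Appendices A.2 and A.3. The time bound in (i) has the optimal order, because each coordinate moves by exactly $\eta$ per step. It holds even when $x_0$ is a saddle point.

The theorem also identifies the entry time in [2]. The condition $\|\psi_t\|=O(\eta)$ for all $t\ge N$ always holds for Muon with $N=O(1/\eta)$. For GD, the smallest such $N$ is $\Theta(1/\eta^2)$. Thus the entry time dominates the cost of GD.

### 4.3 Dynamics with a Learning-Rate Schedule

Equation (2) shows why decay is delicate. Oscillation of the signal coordinate keeps $\phi$ at scale $\eta$. If $\hat c\ne0$, this oscillation determines the sign of a nuisance force once $\|b\|\ll\sqrt\eta$. A geometric schedule then has only $O(\eta)$ path length left with which to reduce $b$.

**Theorem 4.2 (One geometric scale fails and two suffice).** Consider simplified Muon.

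**(i) Geometric decay fails under any coupling.** Let $\hat c\ne0$ and $\eta_t=\eta_0\rho^t$, with $\eta_0>0$ and $\rho\in[2/3,1)$. If $a_0$ lies outside the countable set $\{\pm1\}+\eta_0\mathbb Q(\rho)$, then $x_t$ converges to a point of strictly positive loss.

**(ii) A two-scale schedule converges linearly.** Fix any $\Sigma\succeq0$ and $R>0$. For $\kappa\in(0,1)$, define

$$
\lambda_j=\kappa^3(1-\kappa^3)^j,\qquad h_j=\kappa^2\lambda_j,\qquad \delta_j=\kappa\lambda_j^2 .
$$

First take $\lceil\kappa^{-9}\rceil$ steps of size $\kappa^8$. Then, in epoch $j=0,1,\dots$, take the seven step sizes

$$
4\delta_j,\quad h_j,\quad h_j,\quad 6\delta_j,\quad h_j,\quad h_j,\quad 3\delta_j .
$$

There is $\bar\kappa=\bar\kappa(\hat K,R)>0$ such that, for every $\kappa\le\bar\kappa$ and $\|x_0\|\le R$, each iterate of epoch $j$ satisfies $\|e_t\|\le\lambda_j$. For fixed $\kappa$, error $\varepsilon$ is therefore reached and maintained after $O(\log(1/\varepsilon))$ steps.

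The proof is in Appendices A.4 and A.5. To compare with [4], start from $X_0=\alpha[U_0\ \cdots\ U_d]$ with $0<\alpha<1$, fix $\rho\in[2/3,1)$, and draw $\eta_0$ uniformly from $[1,2]$. When $\Sigma=0$, Theorem 1(a) of [4] gives linear convergence with probability one. By (i), the same algorithm fails with probability one whenever $\hat c\ne0$.

In (ii), the first step of each pair $(h_j,h_j)$ decreases the river energy but leaves the river. The second step returns and drags the nuisance coordinates with it. The step $6\delta_j$ moves the iterate to the other side of the river, so the drags of the two pairs cancel. By comparison, switching to GD with a small constant step at a point with $a\neq0$ and $b\ne0$ costs $\Theta(1/\varepsilon)$ iterations.

## 5 The River-Valley Analysis in General Matrix Sensing

We now drop the invariant manifold and the structure of the measurements. Let $M^\star\succeq0$ have rank $r$ with $1\le r<n$. For $k\ge r$ and a linear map $\mathcal A$, consider

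$$
\mathcal L(X)=\tfrac12\|\mathcal A(XX^\top-M^\star)\|^2,\qquad X\in\mathbb R^{n\times k}.
$$

We assume that, for some $\mu>0$,

$$
\|\mathcal A(E)\|^2\ge\mu\|E\|^2\quad\text{for every symmetric }E\text{ of rank at most }k+r. \tag{4}
$$

This covers every MSMS loss, and every operator with a rank-$(k+r)$ restricted isometry constant below one. Let $\ell_\star>0$ be the smallest positive critical value of $\mathcal L$.

**Theorem 5.1 (Error floor without alignment).** Assume (4), and fix $\xi\in[0,1)$ and $\ell\in(0,\ell_\star)$. There are $C,\bar\eta>0$ such that Muon with constant step $\eta\le\bar\eta$, started at any $X_0$ with $\mathcal L(X_0)\le\ell$, satisfies

$$
\|X_tX_t^\top-M^\star\|\le C\eta^{4/5}\qquad\text{for all }t\ge C/\eta . \tag{5}
$$

The descent inequality and the Łojasiewicz inequality together give the exponent $2/3$. The improvement comes from a lower bound on the part of the polar update that acts along the river (Appendix B.1). In the MSMS model, the result also covers unaligned small initializations.

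**Corollary 5.2 (Small initialization).** Consider simplified Muon on an MSMS loss for which $\hat c$ has no zero entry. There are $C,\bar\eta>0$ such that, for all but countably many $\eta\le\bar\eta$, (5) holds for every $X_0$ in an $\eta$-dependent neighborhood of $0\in\mathbb R^{n\times n}$.

The $O(\eta)$ floor of Theorem 4.1 does not survive off the manifold.

**Theorem 5.3 (The exponent $4/5$ is optimal).**

**(i)** Take the model of [2] with $\Sigma=0$, and fix $\xi\in[0,1)$. For every small $\eta$, Muon has an orbit of period two whose error is always at least $c\eta^{4/5}$.

**(ii)** There is an injective $\mathcal A$ with $n=k=2$ and $r=1$ such that, for every small $\eta$, simplified Muon keeps error at least $c\eta^{4/5}$ from a nonempty open set of initial points.

In both cases the initial loss tends to zero with $\eta$, so Theorem 5.1 applies to these orbits.

## 6 Conclusion

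On the MSMS manifold, the comparison between Muon and GD needs no assumption on the trajectory. Muon reaches error $O(\eta)$ faster by a factor of order $1/\eta$, and a fixed two-scale schedule removes its late-stage floor. Off the manifold, the worst-case floor is of order $\eta^{4/5}$.

Our results concern exact gradients and exact polar factors. We have not tracked how the constants depend on dimension or conditioning, and the schedule is not tuned for practical use. We leave open whether a fixed schedule converges linearly off the manifold or with momentum.

## A Additional Details for Section 4

### A.1 Two Basic Lemmas

Rescaling the momentum by a positive number does not change the update. We may therefore replace $B_t$ by

$$
\bar B_t=\sum_{j=0}^tw_{t,j}\nabla\mathcal L(X_{t-j}),\qquad w_{t,j}=\frac{\xi^j}{1+\xi+\dots+\xi^t}.
$$

The weights sum to one, and $\sum_jw_{t,j}(1+j)^2\le C$. By (1), every matrix $J$ satisfies

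$$
\langle J,Q_t\rangle\ge\|J\|_*-2\|J-\bar B_t\|_* . \tag{6}
$$

This inequality and the next lemma also hold for the vector iteration, with $\bar m_t$, $\mathtt{sign}$ and $\|\cdot\|_1$ in place of $\bar B_t$, $\mathtt{msign}$ and $\|\cdot\|_*$.

**Lemma A.1 (Descent and trapping).** Let $\mathcal L$ be a polynomial with compact sublevel sets. Let $\ell_0\le\ell$ be non-critical values, and suppose $\mathcal L(X_0)\le\ell$. For a sufficiently small constant step $\eta$, Muon stays in $\{\mathcal L\le\ell\}$ and never leaves $\{\mathcal L\le\ell_0\}$ after entering it. With $W_t=\nabla\mathcal L(X_t)$,

$$
\bar B_t=W_t+O(\eta),\quad \langle W_t,Q_t\rangle\ge\|W_t\|_*-C\eta,\quad \mathcal L(X_{t+1})\le\mathcal L(X_t)-\eta\|W_t\|_*+C\eta^2. \tag{7}
$$

*Proof.* Suppose $X_0,\dots,X_t$ lie in $\{\mathcal L\le\ell\}$. Then $W_{t-j}=W_t+O(j\eta)$, which gives the first estimate. The other two follow from (6) and Taylor's theorem.

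Let $\ell'\in\{\ell_0,\ell\}$. By compactness, the gradient norm is bounded below on some shell $\{\ell'-c\le\mathcal L\le\ell'\}$. In this shell the loss decreases, by (7). From below the shell, a change of $O(\eta)$ cannot take the loss above $\ell'$. Induction on $t$ completes the proof. ∎

**Lemma A.2 (Drift).** Fix $\alpha\in(0,1]$, and let $\tau>0$. Suppose that $v_t\ge0$, that $v_{t_0}\le C$, and that for $t\ge t_0$,

$$
v_{t+1}\le v_t-c\eta v_t^{1-\alpha}\ \text{ if }v_t>\tau,\qquad v_{t+1}\le C\tau\ \text{ if }v_t\le\tau .
$$

Then $v_t=O(\tau)$ for all $t\ge t_0+O(1/\eta)$.

*Proof.* By concavity, $v_t^\alpha$ falls by at least $c\alpha\eta$ per step while $v_t>\tau$. So $v_t\le\tau$ within $O(1/\eta)$ steps. Every later excursion above $\tau$ starts at height at most $C\tau$ and is decreasing. ∎

### A.2 Muon with a Constant Step: Proof of Theorem 4.1(i)

Choose a non-critical value $\ell$ above the maximum of $f$ on $\{\|x\|\le R\}$, and a small non-critical value $\ell_0>0$. By Lemma A.1, the iterates stay in a fixed bounded set.

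**Step 1: passing the saddles.** Suppose $f(x_{t_0})>\ell_0$. The identity

$$
2f=-\phi+\tfrac12\langle x,\nabla f\rangle
$$

shows that either $\|\nabla f(x_{t_0})\|\ge c$ or $\phi_{t_0}\le-\ell_0$. Consider the window of the next $\lceil\nu/\eta\rceil$ steps, where $\nu>0$ is a small constant. In the first case, $\|\nabla f\|\ge c/2$ throughout the window. In the second case, $\phi\le-\ell_0/2$ throughout it.

In the second case, $a_t$ reverses direction at most once. To see this, write $n_t=[m_t]_0=\xi n_{t-1}+2\phi_ta_t$ and suppose a reversal occurs at time $t$. By symmetry we may assume $n_{t-1}\le0\le n_t$ and $a_{t+1}=a_t-\eta$. Then $\phi_ta_t\ge0$, so $a_t\le0$. It follows that $a_{t+1}<0$ and $n_{t+1}>0$. By induction these two signs persist for the rest of the window.

Each of the two monotone runs has at most $\nu/(8\eta)+1$ points in $[-\nu/16,\nu/16]$. For at least half of the window we therefore have $\|\nabla f\|\ge2|a\phi|\ge\nu\ell_0/16$.

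In both cases, summing (7) shows that $f$ falls by at least $c-C\eta$ over the window. After a bounded number of windows, $f\le\ell_0$. This persists by Lemma A.1.

**Step 2: reaching the river.** For small $\ell_0$, we now have $\frac12\le|a_t|\le2$, and $\|b_t\|$ is as small as we wish. With $s_t=\mathtt{sign}([m_t]_0)$,

$$
\phi_{t+1}=\phi_t-2\hat a\eta a_ts_t+O(\eta\|b_t\|+\eta^2),\qquad [\bar m_t]_0=2a_t\phi_t+O(\eta).
$$

Let $\Gamma$ be a large constant. If $|\phi_t|>\Gamma\eta$, then $s_t=\mathtt{sign}(a_t\phi_t)$ and $|\phi_{t+1}|\le|\phi_t|-\hat a\eta/2$. Otherwise $\phi_{t+1}=O(\eta)$. By Lemma A.2, $\phi_t=O(\eta)$ at all times after $O(1/\eta)$ further steps.

**Step 3: moving along the river.** At these times, (2) gives $\psi_{t-j}=S\omega_t+O((1+j)\eta)$ for $0\le j\le t$. Also $b_{t-j}=b_t+O(j\eta)$. The nuisance part of $\bar m_t$ is therefore

$$
\sum_jw_{t,j}\,2b_{t-j}\odot\psi_{t-j}=\nabla V(b_t)+O(\eta\|b_t\|+\eta^2).
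$$

Write $V_t=V(b_t)$. When $\|b_t\|\ge\eta$, (6) and Taylor's theorem give

$$
V_{t+1}\le V_t-\eta\|\nabla V(b_t)\|_1+C\eta^2\|b_t\|\le V_t-c\eta V_t^{3/4}+C\eta^2V_t^{1/4},
$$

where we used (3). If $V_t>\Gamma'\eta^2$ for a large constant $\Gamma'$, the last term is at most half of the decrease. Otherwise $\|b_{t+1}\|=O(\sqrt\eta)$ and $V_{t+1}=O(\eta^2)$. Lemma A.2 gives $V_t=O(\eta^2)$ after $O(1/\eta)$ more steps. By (2), $f=O(\eta^2)$, and hence $\|e_t\|=O(\eta)$.

**The lower bound.** We have $|\theta|\ge\operatorname{dist}(a,\{\pm1\})$ and $|a_{t+1}-a_t|=\eta\le1$. Two consecutive values of $a$ cannot both lie at distance less than $\eta/2$ from $\{\pm1\}$. ∎

### A.3 Gradient Descent: Proof of Theorem 4.1(ii)

GD multiplies $[x]_i$ by $1-2\eta[g]_i/r_i$. Following the continuous-time Lyapunov function of [2], let

$$
\Lambda(x)=x^\top\Delta x-r_0\log a^2 .
$$

Its sublevel sets are compact subsets of $\{a\ne0\}$. On the initial sublevel set, for small $\eta$,

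$$
\Lambda(x_{t+1})-\Lambda(x_t)=-4\eta\,e_t^\top g_t+O(\eta^2\|g_t\|^2)=(-8\eta+O(\eta^2))f(x_t)\le0 .
$$

So the iterates are bounded and $|a_t|\ge c$.

**Upper bound.** We have

$$
2f=\theta\phi+\langle b,b\odot\psi\rangle\le C(|\theta|+\|b\|)\|\nabla f\|\le Cf^{1/4}\|\nabla f\| .
$$

Smoothness then gives $f(x_{t+1})\le f(x_t)-c\eta f(x_t)^{3/2}$. Hence $f^{-1/2}$ grows by at least $c\eta/2$ per step, and $\|e_t\|\le C/(1+\eta t)$.

**Lower bound.** Put $w_t=\|b_t\|^2>0$. The update and the bound $|a_t|\ge c$ imply

$$
w_{t+1}=w_t\bigl(1+O(\eta\|e_t\|)\bigr),\qquad |\phi_{t+1}|\le(1-c\eta)|\phi_t|+C\eta w_t\|e_t\| .
$$

The ratio $\zeta_t=|\phi_t|/w_t$ therefore satisfies

$$
\zeta_{t+1}\le\Bigl(1-c\eta+\frac{C\eta}{1+\eta t}\Bigr)\zeta_t+\frac{C\eta}{1+\eta t}.
$$

It stays bounded for the first $O(1/\eta)$ steps, after which the factor in parentheses is at most $1-c\eta/2$. Unrolling the recursion gives $\zeta_t\le C/(1+\eta t)$.

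It follows that $\|e_t\|\asymp|\phi_t|+\|\omega_t\|\asymp w_t$. Hence $1/w_{t+1}\le1/w_t+C\eta$, which gives $w_t\ge c/(1+\eta t)$. Finally, (2) yields $\|\psi_t\|\ge(c-C\zeta_t)w_t$. This proves the claim about $\psi_t$. ∎

### A.4 Geometric Decay: Proof of Theorem 4.2(i)

The steps are summable, so $x_t$ converges. Suppose that the limit has zero loss, and put $u_t=|a_t|-1$. Since $a_t-a_0\in\eta_0\mathbb Z[\rho]$, it suffices to find one $t$ with $u_t\in\eta_0\mathbb Q(\rho)$. All times below are taken sufficiently large.

Fix $i$ with $[\hat c]_i\ne0$, and put $\sigma=\mathtt{sign}([\hat c]_i)$ and $y_t=|[b_t]_i|$. Both $|u_t|$ and $\|b_t\|_\infty$ are at most the remaining path length $\eta_t/(1-\rho)$. Thus

$$
\phi_t=2\hat au_t+O(\eta_t^2),\qquad [\psi_t]_i=2[\hat c]_iu_t+O(\eta_t^2).
$$

For a large constant $\Gamma$, call $t$ a *visit* if $|u_t|\le\Gamma\eta_t^2$. At any other time, the two forces have signs $s_t=\mathtt{sign}(u_t)$ and $\sigma s_t$. Therefore

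$$
u_{t+1}=u_t-\eta_ts_t,\qquad y_{t+1}=|y_t-\eta_t\sigma s_t| .
$$

So $I_t=y_t-\sigma u_t$ satisfies $I_{t+1}\ge I_t$ unless $t$ is a visit. At all large times, $|I_t|\le2\eta_t/(1-\rho)$.

**Case 1: finitely many visits.** Then $I_t$ is eventually nondecreasing and tends to zero, so $\sigma u_t\ge y_t\ge0$. Hence $s_t=\sigma$ for all large $t$. This forces $u_t=\sigma\eta_t/(1-\rho)\in\eta_0\mathbb Q(\rho)$.

**Case 2: infinitely many visits.** After a visit $t$, there is $s\in\{\pm1\}$ such that

$$
(u_{t+1},u_{t+2},u_{t+3})=s\eta_t\,(1,\ 1-\rho,\ 1-\rho-\rho^2)+O(\eta_t^2).
$$

None of these three times is a visit. Since $1-\rho-\rho^2\le-1/9$, either $I_{t+1}$ or $I_{t+3}$ is at least $\eta_t/10$. If $t'$ is the next visit, monotonicity gives

$$
\eta_t/10\le I_{t'}\le2\eta_{t'}/(1-\rho).
$$

So $t'-t\le L$ for a constant $L$.

The ratio $(u_{t'}-u_t)/\eta_t$ thus belongs to the finite set of sums $\sum_{j<l}\pm\rho^j$ with $l\le L$. It is also $O(\eta_t)$, because both times are visits. It must therefore vanish for large $t$. Hence $u_t$ takes the same value at all late visits. Since $u_t\to0$, that value is zero. ∎

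### A.5 The Two-Scale Schedule: Proof of Theorem 4.2(ii)

Put $p=\phi/(2\hat a)$. We prove by induction that epoch $j$ starts with

$$
|p|\le2\delta_j,\qquad V\le\lambda_j^4 . \tag{8}
$$

By Theorem 4.1(i), the warm-up ends with $|p|\le C\kappa^8$ and $V\le C\kappa^{16}$. This proves (8) for $j=0$, since $\delta_0=\kappa^7$ and $\lambda_0^4=\kappa^{12}$.

Assume (8) and drop the index $j$. Since $\lambda\le\kappa^3$, the step sizes of the epoch sum to at most $5h$. Throughout the epoch, $\|b\|=O(\lambda)$ and $|a|=1+O(\lambda)$. Also, $\omega$ stays within $O(h\lambda)=O(\kappa\delta)$ of its starting value.

**Step 1: the signal force.** A step of size $\eta'\le h$ changes $|a|$ by $-\eta's'$, where $s'\in\{\pm1\}$ equals $\mathtt{sign}(p)$ if $p\neq0$. It changes $p$ by $-\eta'(s'+O(\lambda))$. In the following list, bounds at scale $\delta$ hold up to $O(\kappa\delta)$.

- After the step $4\delta$, we have $sp\in[2\delta,4\delta]$ for some $s\in\{\pm1\}$.
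- The first long step gives $p=-sh(1+O(\kappa))$. The second long step therefore restores $a$ exactly. Since $\omega$ has changed by only $O(\kappa\delta)$, again $sp\in[2\delta,4\delta]$.
- After the step $6\delta$, we have $-sp\in[2\delta,4\delta]$.
- The third long step gives $p=sh(1+O(\kappa))$. The fourth restores $-sp\in[2\delta,4\delta]$.
- After the step $3\delta$, we have $|p|\le\delta$.

So the epoch ends with $|p|\le(1+O(\kappa))\delta\le2\delta_{j+1}$. Throughout the epoch, $\|e\|=O(h+\lambda^2)\le\lambda$.

**Step 2: cancellation.** Let $y$ and $y'$ be the vectors of absolute values of $b$ at the start and end of the epoch. Call a coordinate $i$ *active* if

$$
|\partial_iV(y)|=2[y]_i\,|[S\omega]_i|\ge\Gamma\kappa\lambda^3,
$$

where $\Gamma$ is a large constant. For an active coordinate, $[y]_i\ge c\Gamma\kappa\lambda>5h$ and $|[S\omega]_i|\ge c\Gamma\delta$. During the epoch, $[b]_i$ therefore never crosses zero, and $[S\omega]_i$ keeps its sign $\tau_i$. Recall from (2) that $\psi=S\omega+2p\hat c$.

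Before the first and third long steps, $|p|\le5\delta$, so $[\psi]_i$ has sign $\tau_i$. These two steps together change $|[b]_i|$ by $-2h\tau_i$.

Before the second and fourth long steps, $|p|\ge h/2\ge\lambda^2/(2\kappa)$, whereas $S\omega=O(\lambda^2)$. If $[\hat c]_i\ne0$, then $[\psi]_i$ has the sign of $p[\hat c]_i$. The signs of $p$ at these two times are opposite, so the two steps cancel. If $[\hat c]_i=0$, they contribute a further $-2h\tau_i$.

Thus $[y'-y]_i=-n_ih\tau_i+O(\delta)$ with $n_i\in\{2,4\}$ for every active coordinate.

**Step 3: contraction.** Every inactive coordinate has $h|\partial_iV(y)|=O(\kappa^3\lambda^4)$. The short steps contribute $O(\delta\lambda^3)$ to the change in $V$, and the Taylor remainder is $O(h^2\lambda^2)$. Both are $O(\kappa^4\lambda^4)$. Using (3) and $\lambda\ge V(y)^{1/4}$, we obtain

$$
\begin{aligned}
V(y')&\le V(y)-2h\|\nabla V(y)\|_1+C\kappa^3\lambda^4\\
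&\le(1-c\kappa^2)V(y)+C\kappa^3\lambda^4\le(1-\kappa^3)^4\lambda^4
\end{aligned}
$$

for small $\kappa$. This proves (8) for the next epoch. ∎

## B Additional Details for Section 5

### B.1 The Upper Bound: Proof of Theorem 5.1

**River-hill splitting.** Muon commutes with orthogonal changes of basis. We may thus assume $M^\star=\mathtt{Diag}(M_1,0)$, where $M_1\succ0$ has size $r$. Write

$$
X=\begin{bmatrix}Y\\Z\end{bmatrix},\quad z=\|Z\|,\quad E=XX^\top-M^\star,\quad \mathcal H=\mathcal A^*\mathcal A,\quad G=\mathcal HE,\quad W=\nabla\mathcal L=2GX .
$$

Let $T$ be the space of symmetric matrices with zero lower-right block, and let $N$ be its orthogonal complement among symmetric matrices. Elements of $T$ have rank at most $2r\le k+r$. By (4), the block $\mathcal H_{TT}$ is positive definite. Define

$$
\Phi=G_T,\qquad \Omega=E_N=\mathtt{Diag}(0,ZZ^\top),\qquad \mathcal S=\mathcal H_{NN}-\mathcal H_{NT}\mathcal H_{TT}^{-1}\mathcal H_{TN}\succeq0 .
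$$

The analogue of (2) is

$$
\mathcal L=\Psi+V,\quad \Psi=\tfrac12\langle\Phi,\mathcal H_{TT}^{-1}\Phi\rangle,\quad V=\tfrac12\langle\Omega,\mathcal S\Omega\rangle,\quad G=\mathcal S\Omega+\Phi+\mathcal H_{NT}\mathcal H_{TT}^{-1}\Phi . \tag{9}
$$

Here $V$ is a quartic form in $Z$, with gradient $J=2(\mathcal S\Omega)X$. By homogeneity and (4),

$$
V\le Cz^4,\qquad \|J\|\le Cz^3,\qquad z\|J\|\ge4V,\qquad z^2\le C\|E\|,\qquad \|E\|\asymp\sqrt{\mathcal L}. \tag{10}
$$

Fix a small $\ell_0\in(0,\ell]$. The gradient norm is bounded below on $\{\ell_0\le\mathcal L\le\ell\}$. By Lemma A.1, the iterates enter $\{\mathcal L\le\ell_0\}$ within $O(1/\eta)$ steps and stay there. On that set, $YY^\top=M_1+E_{11}\succeq cI$ and $z$ is small. Equation (9) then gives

$$
W-J=2\begin{bmatrix}\Phi_{11}\\ \Phi_{21}\end{bmatrix}Y+O(z\|\Phi\|),\qquad\text{so}\qquad \|W-J\|\asymp\|\Phi\| . \tag{11}
$$

Each of the next three steps takes $O(1/\eta)$ iterations, and its conclusion holds at all later times.

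**Step 1: error $O(\eta^{2/3})$.** We have the identities

$$
2\mathcal L=\langle\Phi,E\rangle+\langle G_{22},ZZ^\top\rangle,\qquad \Bigl\langle W,\begin{bmatrix}0\\Z\end{bmatrix}\Bigr\rangle=2\langle\Phi_{21},E_{21}\rangle+2\langle G_{22},ZZ^\top\rangle .
$$

Combining them with (10) and (11),

$$
\mathcal L\le C\|\Phi\|\|E\|+z\|W\|\le C\mathcal L^{1/4}\|W\|+C\mathcal L^{5/4}.
$$

Thus $\|W\|\ge c\mathcal L^{3/4}$ if $\ell_0$ is small. Apply (7) and Lemma A.2 with $\alpha=1/4$ and $\tau$ a large multiple of $\eta^{4/3}$. This gives $\mathcal L=O(\eta^{4/3})$. In particular, $z^3=O(\eta)$ and $J=O(\eta)$.

**Step 2: hill force $O(\eta)$.** Since $\nabla\Psi=W-J$ and $J=O(\eta)$, (7) and (11) give

$$
\Psi_{t+1}\le\Psi_t-\eta\|W_t\|_*+C\eta^2\le\Psi_t-c\eta\sqrt{\Psi_t}+C\eta^2 .
$$

Lemma A.2 with $\alpha=1/2$ yields $\Psi=O(\eta^2)$. Hence $\Phi$, $W$ and $\bar B$ are all $O(\eta)$.

**Step 3: progress along the river.** Suppose $V_t>\Gamma\eta^{8/5}$, where $\Gamma\ge1$ will be chosen below. We omit the index $t$. Since $cz^4\le\mathcal L\le V+C\eta^2$, (10) gives

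$$
V\asymp z^4,\qquad z\ge c\Gamma^{1/4}\eta^{2/5},\qquad \|E\|+\|G\|=O(z^2),\qquad \|J\|\ge cz^3 .
$$

The constants here do not depend on $\Gamma$.

Let $\Pi=I-Y^\top(YY^\top)^{-1}Y$ be the orthogonal projector onto $\ker Y$ at time $t$. Then $X\Pi=O(z)$ and $Z(I-\Pi)=E_{21}(YY^\top)^{-1}Y=O(z^2)$. Therefore

$$
J(I-\Pi)=O(z^4)=O(\eta z),\qquad (W-J)\Pi=O(\|\Phi\|z)=O(\eta z).
$$

For the past gradients, we keep the same $\Pi$ and obtain

$$
W_{t-j}\Pi=2\bigl(G+O(j\eta)\bigr)\bigl(X\Pi+O(j\eta)\bigr)=W\Pi+O(j\eta z+j^2\eta^2).
$$

Averaging with the weights $w_{t,j}$ gives

$$
\bar B\Pi=J+O(\eta z).
$$

Because $z^2\ge c\eta^{4/5}$, the error term is negligible compared with $z^3$. Hence $\|\bar B\Pi\|\ge cz^3$.

By (1) and the inequality $(\bar B^\top\bar B)^{1/2}\succeq\bar B^\top\bar B/\|\bar B\|_{\rm op}$,

$$
\langle\bar B\Pi,Q\rangle=\operatorname{Tr}\bigl(\Pi(\bar B^\top\bar B)^{1/2}\bigr)\ge\frac{\|\bar B\Pi\|^2}{\|\bar B\|_{\rm op}}\ge\frac{cz^6}{\eta}.
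$$

So $\langle J,Q\rangle\ge cz^6/\eta-C\eta z$. The Hessian of $V$ is $O(z^2)$ along the step, and therefore

$$
V_{t+1}\le V_t-cz^6+C\eta^2z .
$$

Since $z^5\ge c\Gamma^{5/4}\eta^2$, a large $\Gamma$ makes the last term at most half of the decrease. Using $V_t^{5/8}\ge\eta$, we get

$$
V_{t+1}\le V_t-cV_t^{3/2}\le V_t-c\eta V_t^{7/8}.
$$

If instead $V_t\le\Gamma\eta^{8/5}$, then $z=O(\eta^{2/5})$ and $V_{t+1}=O(\eta^{8/5})$. Lemma A.2 with $\alpha=1/8$ now gives $V=O(\eta^{8/5})$. Hence $\mathcal L=O(\eta^{8/5})$, which proves (5). ∎

### B.2 Small Initialization: Proof of Corollary 5.2

Let $M=XX^\top$ and $G=\nabla\mathcal F(M)$. If $G$ is invertible, (1) gives $XQ^\top=G^{-1}(GMG)^{1/2}$ for every choice of $Q=\mathtt{msign}(GX)$. The next Gram matrix is

$$
M-\eta(XQ^\top+QX^\top)+\eta^2I .
$$

It is thus a continuous function of $M$ alone wherever $G$ is invertible.

The orbit of the reduced iteration from $x_0=0$ consists of points $\eta v$ with $v\in\mathbb Z^{1+d}$. At such a point,

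$$
[g]_i=\eta^2[\hat K(v\odot v)]_i-\hat K_{i0}.
$$

Since $\hat K_{i0}\ne0$, this vanishes for at most one $\eta>0$ for each pair $(i,v)$. For every other $\eta$, the matrix $G$ is invertible along the whole orbit.

By Theorem 4.1(i), this orbit enters $\{\mathcal L<\ell_\star/2\}$ within $O(1/\eta)$ steps. By continuity, so does every orbit that starts sufficiently near zero. Theorem 5.1, applied from that time, completes the proof. ∎

### B.3 The Lower Bound: Proof of Theorem 5.3

**A cycle in dimension two.** Let $M^\star=\mathtt{Diag}(1,0)$. For a fixed $\gamma>0$, consider

$$
\mathcal L_\gamma(X)=\tfrac14\bigl(E_{11}^2+E_{22}^2+2\gamma E_{12}^2\bigr),\qquad E=XX^\top-M^\star .
$$

Put $h=\eta/2$, $\beta=(1-\xi)/(1+\xi)$ and $q=\frac12(\beta h)^{2/5}$. By the implicit function theorem, the equation

$$
p(p^2+h^2-1)=q(q^2+h^2)
$$

has a solution $p=1+O(q^3)$. Define

$$
X_\pm=\begin{bmatrix}p&\pm h\\ \pm h&q\end{bmatrix},\qquad F=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
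$$

The entries of $W=\nabla\mathcal L_\gamma(X_+)$ are

$$
\begin{aligned}
W_{11}&=p(p^2+h^2-1)+\gamma h^2(p+q), & W_{12}&=h\bigl(p^2+h^2-1+\gamma q(p+q)\bigr),\\
W_{22}&=q(q^2+h^2)+\gamma h^2(p+q), & W_{21}&=h\bigl(q^2+h^2+\gamma p(p+q)\bigr).
\end{aligned}
$$

As $\eta\to0$, we have $W_{11}=W_{22}\sim q^3$, $W_{12}\sim\gamma hq$ and $W_{21}\sim\gamma h$. At $X_-$, only the signs of the off-diagonal entries change.

Start at $X_+$, and suppose the orbit has alternated up to time $t$, with $X_t=X_\pm$. Then $\bar B_t$ has the same diagonal as $W$. Its off-diagonal entries are those of $W$ multiplied by $\pm\beta_t$, where

$$
\beta_t=\frac{\sum_{j\le t}(-\xi)^j}{\sum_{j\le t}\xi^j}\ge\beta .
$$

Hence

$$
\pm F\bar B_t=\begin{bmatrix}\beta_tW_{21}&\pm W_{11}\\ \pm W_{11}&\beta_tW_{12}\end{bmatrix}.
$$

This symmetric matrix is positive definite for small $\eta$ and $\gamma\ge1$, because $W_{11}^2/(\beta^2W_{12}W_{21})\to1/(32\gamma^2)$. So $\mathtt{msign}(B_t)=\pm F$ and $X_{t+1}=X_\mp$. The orbit alternates forever, with $E_{22}\ge q^2\ge c\eta^{4/5}$.

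**Part (i).** Take $\gamma=1$ and append a third diagonal entry $\pm h$ to $X_\pm$. Its gradient is $\pm h^3$, so it alternates as well. Taking the Kronecker product with $I_r$ gives an orbit for the model of [2] with $\Sigma=0$ and $n=3r$. The positive factor in front of the loss does not affect Muon.

**Part (ii).** Take $\gamma=4$ and $\xi=0$, and fix a small $\eta$. Near $X_\pm$, the gradient $W$ has negative determinant. Its polar factor is therefore the reflection

$$
\mathcal R(\vartheta)=\begin{bmatrix}\cos\vartheta&\sin\vartheta\\ \sin\vartheta&-\cos\vartheta\end{bmatrix},
$$

where $\vartheta(X)$ is the argument of $(W_{11}-W_{22},\,W_{12}+W_{21})$. We choose smooth branches with $\vartheta(X_\pm)=\pm\pi/2$.

The Muon map is $\mathcal T(X)=X-\eta\mathcal R(\vartheta(X))$. Its derivative is a rank-one perturbation of the identity, with determinant $1-\eta\,d\vartheta[\mathcal R'(\vartheta)]$. At $X_+$ we have $\mathcal R'=\mathtt{Diag}(-1,1)$. The derivative of $W_{11}-W_{22}$ in this direction is $-2+o(1)$, so $d\vartheta[\mathcal R']=(2+o(1))/(\gamma h)$. The determinant is thus

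$$
1-4/\gamma+o(1)=o(1).
$$

By symmetry, the same holds at $X_-$.

Put $\chi(X)=\vartheta(\mathcal TX)-\vartheta(X)+\pi$, which vanishes at $X_+$. Near $X_+$,

$$
\mathcal T^2X=X+\eta\bigl(\mathcal R(\vartheta+\chi)-\mathcal R(\vartheta)\bigr)=X+\chi(X)v(X)
$$

for a smooth matrix-valued function $v$. At $X_+$ we have $1+d\chi[v]=\det D(\mathcal T^2)=o(1)$. By the mean value theorem and continuity, there is a neighborhood of $X_+$ on which

$$
|\chi(\mathcal T^2X)|\le\tfrac12|\chi(X)| .
$$

While the even iterates remain in this neighborhood, their total displacement is $O(|\chi(X_0)|)$. If $X_0$ is close enough to $X_+$, they therefore remain in it forever, and as close to $X_+$ as we wish. The odd iterates then stay close to $X_-$. Every such orbit has $E_{22}\ge q^2/2\ge c\eta^{4/5}$ at all times. ∎
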